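# On the limits of manifold adaptation in treatment effect estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo, Fan and Han (2023) proved that, for Lipschitz outcome regressions, a causal forest estimates the conditional average treatment effect at the optimal rate for the dimension $m$ of the covariate manifold, whatever the ambient dimension $d$. We ask how far this extends for any estimator. In our model the baseline and the effect are Hölder functions on $\mathbb R^d$, the covariates lie on a $C^k$ patch, and the design density is bounded above and below but otherwise arbitrary. Error is measured in probability at a fresh covariate. We find the best rate exponent that holds for all $d$. It equals the exponent of the flat $m$-dimensional problem if and only if $k$ reaches an explicit threshold. Falling below the threshold is possible only when the effect is smoother than the baseline. In that case every estimator loses a power of $n$ in each sufficiently large fixed dimension $d$, even if the manifold is known, although regression loses nothing. If in addition the baseline has smoothness at least $k+1$, the minimax exponent drops infinitely often as $d$ grows.

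## 1 Introduction

Consider a study recording $n$ independent copies of a covariate $X\in\mathbb R^d$, a treatment $D\in\{0,1\}$ and an outcome $Y$. Under unconfoundedness,
$$
\mathrm E[Y\mid X,D]=\mu(X)+D\tau(X),\tag{1.1}
$$
where $\mu$ is the baseline and $\tau$ is the conditional average treatment effect (CATE).

Huo, Fan and Han (2023) let $X$ lie on a smooth $m$-dimensional manifold, with Lipschitz $\mu$, $\tau$ and design densities. Under conditions on the leaves, their causal forest has mean squared error of order $n^{-2/(m+2)}$. A faster rate requires more smoothness. We therefore ask whether the optimal rate still depends on the manifold only through $m$ under the following assumptions.

- **(S) Smoothness:** $\mu$ and $\tau$ have Hölder smoothness $\beta\ge1$ and $\gamma\ge1$ on $\mathbb R^d$.
- **(G) Geometry:** $X$ lies on an $m$-dimensional patch of smoothness $k\ge1$, and its density in each arm is bounded above and below.

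For regression, adaptation to $m$ is well established (Bickel and Li, 2007; Kpotufe, 2011). With ambient Hölder functions and integrated loss, a bound on covering numbers is all that is needed (Nakada and Imaizumi, 2020). Khosravi, Lewis and Syrgkanis (2019) give a further positive result for treatment effects.

On a flat domain, the CATE is known to behave differently from a regression function when $\tau$ is smoother than $\mu$. Much of the information then comes from unusually close pairs of observations (Robins et al., 2008; Gao and Han, 2020; Kennedy et al., 2024). For rough densities and smoothness above one, Dobriban et al. (2026) and Aronow and Lopatto (2026) correct each close pair using its neighbours. Aronow and Lopatto show that this gives the optimal exponent for variance estimation, and Hou and Li (2026) do the same for the CATE. As the smoothness of the propensity score tends to zero, the exponent of Hou and Li in dimension $m$ becomes
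$$
\psi_\flat=\min\Big\{\frac1\kappa,\ \frac{\beta+1}{m+\kappa}\Big\},\qquad \kappa=2+\frac m\gamma .
$$
Adaptation to the manifold would mean an error of $n^{-\psi_\flat+o(1)}$ for every $d$.

Under (S) and (G), for the error in probability at a fresh covariate, we prove that

1. the best exponent valid for all $d$ is an explicit number $\psi_\infty$, attained by an estimator that knows neither the manifold nor $m$ nor $k$;
2. $\psi_\infty=\psi_\flat$ exactly when $k\ge k^*$, for an explicit $k^*\in[1,\beta]$;
3. if $k<k^*$ and $\beta\ge k+1$, the minimax exponent decreases to $\psi_\infty$ as $d\to\infty$ and never reaches it.

The loss arises because a manifold can oscillate on scales below the spacing of the sample. The two members of a close pair then differ in directions that their ordinary neighbours barely explore.

**Paper organization.** Section 2 defines the loss and the estimator, and Section 3 states the results. Section 4 isolates the two general tools behind them, and Section 5 lists open questions. The appendices contain the proofs.

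## 2 Setup

For $s\ge1$, let $\|f\|_s$ be the largest of the sup norms of the partial derivatives of $f$ of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Let $\mathcal H^s$ be the unit ball of this norm on $\mathbb R^d$.

We observe i.i.d. triples $(X_i,D_i,Y_i)$, $i\le n$, satisfying (1.1). An estimator is evaluated at an independent copy $X_0$ of $X$.

For a query point $x$ and weights $w\in\mathbb R^n$, put
$$
\mathrm{bias}_x(w)=\sup_{\mu\in\mathcal H^\beta,\ \tau\in\mathcal H^\gamma}\Big|\sum_iw_i\{\mu(X_i)+D_i\tau(X_i)\}-\tau(x)\Big|.
$$
The upper bounds concern
$$
\hat\tau(x)=\sum_i\hat w_iY_i,\qquad \hat w=\arg\min_w\{\mathrm{bias}_x(w)^2+\|w\|_2^2\}.\tag{2.1}
$$

**Remark 2.1.** This is the minimax linear estimator of Donoho (1994), applied to treatment effects by Armstrong and Kolesár (2021). It uses $\beta$ and $\gamma$ but no geometric input. A kernel-smoothed forest whose partitions ignore the outcomes, with no regression adjustment, is one admissible choice of $w$.

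## 3 Theory

Fix an integer $m\ge1$ and real numbers $k,\beta,\gamma\ge1$. Let $\nu$ be the uniform law on $\mathcal Z=[0,1]^m\times\{0,1\}$.

**Assumption 3.1.** Model (1.1) holds with $\mu\in\mathcal H^\beta$, $\tau\in\mathcal H^\gamma$ and $\mathrm{Var}(Y\mid X,D)\le1$.

**Assumption 3.2.**

(i) $X=\Phi(U)$, where $U\in[0,1]^m$ and $\Phi(u)=O\,(u,\varphi(u))$. Here $O$ is an orthogonal matrix, and each of the $d-m$ coordinates of $\varphi$ has $\|\cdot\|_k$-norm at most $1$.

(ii) The density of $(U,D)$ with respect to $\nu$ takes values in $[1/2,2]$.

**Remark 3.1.** Assumption 3.2 implies overlap and a Hausdorff density bounded above and below. Unlike Huo, Fan and Han (2023), we impose no smoothness on the densities, and our lower bound uses this freedom.

Let $\mathcal P_d$ be the class of laws satisfying both assumptions. Define
$$
R_n(\Delta;d)=\inf_{\tilde\tau}\sup_{P\in\mathcal P_d}P\big(|\tilde\tau(X_0)-\tau(X_0)|>\Delta\big),\qquad
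\psi_d=\sup\{a:R_n(n^{-a};d)\to0\},
$$
where the infimum is over all estimators. Appending a zero coordinate shows that $\psi_d$ is nonincreasing in $d$. Put
$$
e_1(t)=\frac{1-t}\kappa,\qquad e_2(t)=\frac{\beta+t}m,\qquad e_3(t)=\frac{k(1+t)+(\beta-1)(1-t)}m,
$$
$$
\psi_\infty=\max_{0\le t\le1}\min\{e_1(t),e_2(t),e_3(t)\}.\tag{3.1}
$$

**Remark 3.2.** About $n^{1-t}$ pairs lie within distance $r=n^{-(1+t)/m}$, and neighbouring such pairs are about $L=n^{-(1-t)/m}$ apart. The exponent $e_1$ is the error of estimating $\tau$ from that many pairs. The exponent $e_2$ is the tangential bias left after correcting a pair by its neighbours. The new exponent $e_3$ describes the bias $r^kL^{\beta-1}$: a normal displacement $r^k$ multiplies the error in a normal derivative learned from other pairs. Omitting $e_3$ from (3.1) gives $\psi_\flat$.

**Theorem 3.1 (Upper bound).** *For every $d\ge m$ and $\epsilon>0$, the estimator (2.1) satisfies*
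$$
\sup_{P\in\mathcal P_d}P\big(|\hat\tau(X_0)-\tau(X_0)|>n^{-\psi_\infty+\epsilon}\big)\to0 .
$$

**Theorem 3.2 (Lower bound).** *For every $\epsilon>0$ there is a $d_0$, not depending on $n$, such that for all $d\ge d_0$,*
$$
\liminf_{n\to\infty}R_n(n^{-\psi_\infty-\epsilon};d)\ge1/2 .
$$
*If $\psi_\infty=\psi_\flat$, one may take $d_0=m$. The bound persists when, for each $n$, the manifold is a single known $C^\infty$ graph with $\|\varphi\|_k=o(1)$, the density in Assumption 3.2(ii) is uniformly $1+o(1)$, and $Y\in\{-1,1\}$.*

Set $t_\flat=(m-\kappa\beta)_+/(m+\kappa)$ and
$$
k^*=\frac{1+\beta t_\flat}{1+t_\flat}.
$$

**Corollary 3.1 (Threshold for adaptation).** *We have $\psi_m=\psi_\flat$ and $\lim_{d\to\infty}\psi_d=\psi_\infty$. If $k\ge k^*$, then $\psi_d=\psi_\flat$ for every $d$. If $k<k^*$, then $\psi_\infty<\psi_\flat$, and*
$$
\psi_\infty=\begin{cases}\dfrac{2k}{m+\kappa(k+1-\beta)},&\beta\le k+1,\\[2ex]\dfrac1m\Big(\beta+\dfrac{k-1}{\beta-k}\Big),&\beta\ge k+1.\end{cases}
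$$

**Theorem 3.3 (The exponent never stabilizes).** *If $k<k^*$ and $\beta\ge k+1$, then $\psi_d>\psi_\infty$ for every $d$. Hence $\psi_{d+1}<\psi_d$ for infinitely many $d$.*

**Remark 3.3.** We have $k^*>1$ exactly when $1<\beta<m/\kappa$, which forces $\gamma>\beta$. The Lipschitz case of Huo, Fan and Han therefore lies on the adaptive side. For Lipschitz manifolds with $\beta=2$ and $m=\gamma=10$, the exponent falls from $3/13$ towards $1/5$. Bounded curvature does not prevent a loss: $m=\gamma=40$ and $\beta=7$ give $k^*=88/31>2$.

**Remark 3.4.** If $\mu$ is known, the problem is ordinary regression, and the exponent $1/\kappa$ is attained for all $k$ and $d$. To see this, subtract $\mu$ and run the proof of Proposition 4.1 below with no control weights and $L\asymp n^{-(1-\epsilon)/m}$.

**Remark 3.5.** By Markov's inequality, Theorem 3.2 also bounds from below the integrated mean squared error and the worst pointwise mean squared error. Our upper bounds are only in probability at $X_0$.

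## 4 A general framework

The first tool turns a sparse set of accurate imputations into a CATE estimate. Write $[u]$ for the functional $\mu\mapsto\mu(\Phi(u))$. For a linear functional $\Lambda$, let $\|\Lambda\|=\sup_{\mu\in\mathcal H^\beta}|\Lambda\mu|$. Given $\delta>0$ and a set $\mathcal C$ of control units, define the seminorm
$$
N_{\mathcal C}(\Lambda)=\inf_w\Big\{\delta\|w\|_1+\Big\|\Lambda-\sum_{i\in\mathcal C}w_i[U_i]\Big\|\Big\}.
$$
It decreases as $\mathcal C$ grows. It satisfies $N_{\mathcal C}(\Lambda)\le\|\Lambda\|$, and $N_{\mathcal C}([U_i])\le\delta$ for $i\in\mathcal C$.

An *$r$-cube* is a dyadic subcube of $[0,1]^m$ of side $r$. All side lengths below are powers of two. Statements involving $O_P$ are uniform over $P\in\mathcal P_d$ and over cubes.

**Proposition 4.1.** *Let $L\to0$. Suppose that, on an enlarged probability space, each $L$-cube $B$ carries a pair $(V_B,Z_B)$, and that these pairs are independent of each other and of $X_0$. Suppose also that*

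*(i) $V_B$ is uniform on $B$, and $Z_B\in[0,\infty]$ is $O_P(1)$;*

*(ii) outside an event of vanishing probability, whenever $Z_B<\infty$, a treated unit is located at $V_B$ and $N_{\mathcal C(B)}([V_B])\le Z_B\delta$, where $\mathcal C(B)$ is the set of controls in $B$.*

*Then $\hat\tau(X_0)-\tau(X_0)=O_P(\delta+L^{m/\kappa})$.*

The second tool lets a prior, fixed before sampling, behave as though it had seen the design. For a function $F$ on $I^p$, let $\|F\|_*$ be the infimum of those $C$ for which
$$
F(x_1,\dots,x_p)=C\,\mathrm E\prod_{a=1}^pg_a(x_a)
$$
with jointly measurable random functions $g_a:I\to[-1,1]$.

Let $\mathcal S$ be a set of designs. Suppose that each $S\in\mathcal S$ determines a signed measure $\lambda_S$ on $I$ of total variation $O(1)$. A function $V$ on $\mathcal S$ has *size $O(a)$ over $\lambda$* if
$$
V(S)=\sum_{p=0}^{p_0}\int F_p\,d\lambda_S^{\otimes p},\qquad p_0=O(1),\qquad\sum_p\|F_p\|_*=O(a),
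$$
where $F_0$ is a constant. Sizes add under sums and multiply under products, and $|V|=O(a)$.

**Proposition 4.2.** *Let $V$ have size $O(n^{-\eta})$ for a fixed $\eta>0$. There are $\eta'>0$, a positive function $W$ on $\mathcal S$, and finite positive measures $\pi_c$, $c\in[-1,1]$, on functions $g:I\to[-n^{-\eta'},n^{-\eta'}]$, such that*
$$
\int e^{\lambda_S(g)}\,\pi_c(dg)=W(S)\,e^{cV(S)}\{1+O(n^{-3})\}
$$
*uniformly in $S\in\mathcal S$ and $c$. The function $W$ does not depend on $c$.*

**Remark 4.1.** Several devices in our lower bound appear in Aronow and Lopatto (2026). They use cardinal polynomials made of linear factors, control their coefficients through product representations, absorb signed corrections into a common prior, and reweight the prior by the mass of the density. The exponential form of Proposition 4.2 allows it to be applied to its own output. We need this to coordinate distant clusters inside a region that contains polynomially many observations.

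## 5 Discussions

For $k<k^*$ we have found the limit of $\psi_d$, but not its value at a given $d>m$. The dimension $d_0$ in our construction is large, and we do not prove that hypersurfaces already cause a loss. It also remains to find how the threshold moves under a uniform smoothness bound on the propensity score or the covariate density.

## Appendix A. Key lemmas

Implicit constants may depend on $m,d,k,\beta,\gamma,\epsilon$, but never on $n$. The symbol $\tilde O$ also hides powers of $\log n$. For a cube $Q$, $u_Q$ is its centre and $aQ$ is its concentric dilate.

Two cubes of equal side *touch* if their integer indices differ by at most one in every coordinate. For $u\ne u'$, let $\rho(u,u')$ be the smallest $r$ for which the $r$-cubes of $u$ and $u'$ touch. Then $\rho/2\le\|u-u'\|_\infty\le2\rho$.

**Lemma A.1.** *Let $v_0,\dots,v_M\in\mathbb R^q$ be exchangeable. With probability at least $1-q/(M+1)$, we can write $v_0=\sum_{i\ge1}a_iv_i$ with $\sum_i|a_i|\le q$.*

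**Lemma A.2.**

*(a) The norm $\|\cdot\|_*$ is subadditive and submultiplicative. For a function of one variable it is at most the sup norm.*

*(b) For dyadic $r$, $\|\mathbb 1\{\rho(u,u')\le r\}\|_*\le3^m$.*

*(c) Let $h$ take values in a Euclidean space of fixed dimension, and put $y=h(x)-h(x')$. Each coordinate of $y/|y|^2$ agrees on $\{|y|\ge r\}$ with a function of $(x,x')$ of norm $O(1/r)$.*

**Lemma A.3.** *Suppose that $S$ determines $M=O(1)$ sites $x_1,\dots,x_M\in I$ and bounded marks $w_1,\dots,w_M$, and that*
$$
V(S)=\sum_iw_iF_M\big(x_i,(x_{i'})_{i'\ne i}\big).
$$
*Suppose that $F_M$ is symmetric in its last $M-1$ arguments and agrees, on the tuples that occur, with a function of norm $O(a)$. Then $V$ has size $O(a)$ over the measures $\sum_i\delta_{x_i}$ and $\sum_iw_i\delta_{x_i}$, placed on two copies of $I$. If all marks equal $1$, the first measure suffices.*

## Appendix B. Proofs in Section 4

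### B.1 Proof of Proposition 4.1

Choose $b$ with $b^\gamma\asymp L^{m/\kappa}$. A $b$-cube $\Omega$ contains $M=(b/L)^m\asymp L^{-2m/\kappa}$ of the $L$-cubes. Fix $\eta>0$ and choose $A\ge1$ with $P(Z_B>A)\le\eta$ for large $n$. Call $B$ *good* if $Z_B\le A$.

Let $v(u)\in\mathbb R^q$ list the monomials of degree less than $\gamma$ at $\Phi(u)$. Form the matrix with rows $v(V_B)$, over good $B\subset\Omega$, and let $H$ be the orthogonal projection onto its column space. If $H_{BB}<1$, then
$$
v(V_B)=\sum_{B'\ne B}\frac{H_{BB'}}{1-H_{BB}}\,v(V_{B'}),
$$
and the squares of these coefficients sum to $H_{BB}/(1-H_{BB})$.

The trace of $H$ is at most $q$. Hence, for a uniformly chosen $B_0\subset\Omega$ and large $n$, the following holds with probability at least $1-2\eta$ at $u=V_{B_0}$:
$$
v(u)=\sum_{\text{good }B\subset\Omega,\ B\ne B_0}a_Bv(V_B)\quad\text{for some }a\text{ with }\|a\|_2^2\le\frac{2q}{\eta M}.\tag{B.1}
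$$
This event does not involve $Z_{B_0}$. Its probability is therefore unchanged if $u$ is an independent uniform point of $\Omega$ and $B_0$ is its cube. The density of $U_0$ is at most $2$, so (B.1) holds at $u=U_0$ with probability at least $1-4\eta$.

By (ii), each good $B$ gives a weight vector $w^B$, equal to $1$ at its treated unit and otherwise supported on $\mathcal C(B)$, with
$$
\|w^B\|_1\le2A+1,\qquad\sup_{\mu\in\mathcal H^\beta}\Big|\sum_iw_i^B\mu(X_i)\Big|\le2A\delta .
$$
Put $w=\sum_Ba_Bw^B$. The supports are disjoint, so $\|w\|_2\lesssim M^{-1/2}$. Also $\|a\|_1\le M^{1/2}\|a\|_2\lesssim1$. Taylor expansion of $\tau$ and (B.1) give $\mathrm{bias}_{X_0}(w)\lesssim\delta+b^\gamma$.

Given the design and $X_0$, the mean squared error of $\hat\tau$ is at most the objective in (2.1) at $w$. Chebyshev's inequality completes the proof. ∎

### B.2 Proof of Proposition 4.2

We may assume $p_0\ge1$. Put $s=n^{-\eta/(2p_0)}$ and fix an integer $M$ with $s^M\le n^{-3}$. Choose $c_0,\dots,c_M$ with $\sum_ic_ii^a=\mathbb 1\{a=1\}$ for $0\le a\le M$. For bounded $x$,
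$$
x=s^{-1}\sum_{i=0}^Mc_ie^{i\cdot sx}+O(s^M).
$$
The function $V$ is a signed mixture, of total mass $O(n^{-\eta})$, of products of at most $p_0$ factors $\lambda_S(g_a)$. Applying the last display to each factor gives
$$
V(S)=\int e^{\lambda_S(g)}\,\Sigma(dg)+O(n^{-3}).
$$
The signed measure $\Sigma$ has total variation $O(n^{-\eta}s^{-p_0})=O(n^{-\eta/2})$. It is carried by functions with $\|g\|_\infty=O(s)$.

The measure $\Sigma_c=|\Sigma|+c\Sigma$ is positive. Let $\pi_c=\sum_{a=0}^M\Sigma_c^{*a}/a!$, where convolution refers to addition of functions. It too is carried by functions with $\|g\|_\infty=O(s)$. Writing $x=\int e^{\lambda_S(g)}\Sigma_c(dg)=O(n^{-\eta/2})$, we get
$$
\int e^{\lambda_S(g)}\pi_c(dg)=\sum_{a=0}^M\frac{x^a}{a!}=e^x\{1+O(n^{-3})\}.
$$
Take $W(S)=\exp\int e^{\lambda_S(g)}|\Sigma|(dg)$ and $\eta'=\eta/(3p_0)$. ∎

## Appendix C. Proofs in Section 3

### C.1 Proof of Theorem 3.1

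Fix $t\in[0,1)$ and a small $\epsilon>0$. Take $t_0=-\epsilon$ and $0=t_1\le\dots\le t_J=t$, with gaps at most $\epsilon$. Rounding down to powers of two, set
$$
r_j\asymp n^{-(1+t_j)/m}\quad(j\ge0),\qquad L_j\asymp n^{-(1-t_j-\epsilon)/m}\quad(j\ge1).
$$
Then $r_J\le\dots\le r_0=L_1\le\dots\le L_J$, and
$$
nr_0^m\asymp n^\epsilon,\qquad nr_j^m\lesssim1,\qquad n^2r_j^mL_j^m\asymp n^\epsilon\quad(j\ge1).\tag{C.1}
$$

Thin the sample to a $\mathrm{Bin}(n,1/2)$ number of draws from $\nu$, keep a $\mathrm{Poisson}(n/4)$ number of them, and split these at random. With probability tending to one, this couples the sample so that it contains independent homogeneous Poisson processes $\mathcal C_0,\dots,\mathcal C_{J+1}$ of controls and $\mathcal T$ of treated units. Each has intensity of order $n$.

Fix an $L_J$-cube $B$. Let $N_j$ be the seminorm formed from the points of $\mathcal C_0\cup\dots\cup\mathcal C_j$ in $B$. An *$r$-pair* consists of two independent uniform points in a uniformly chosen $r$-cube of $B$.

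**Lemma C.1.** *Let $0\le j\le J$. If $(u,u')$ is an $r_j$-pair independent of $\mathcal C_0,\dots,\mathcal C_j$, then $N_j([u]-[u'])=O_P(T_j)$, where*
$$
T_0=\delta+r_0^\beta,\qquad T_j=\delta+\frac{r_j}{r_{j-1}}T_{j-1}+r_{j-1}^\beta+r_{j-1}^kL_j^{\beta-1}.
$$

Unrolling the recursion gives, with $C_0$ depending only on $m,k,\beta$,
$$
T_J\lesssim\delta+n^{C_0\epsilon}\sum_{j=1}^Jn^{-(t-t_j)/m}\big\{n^{-\beta(1+t_j)/m}+n^{-e_3(t_j)}\big\}.
$$
The exponent $\{t-t_j+\beta(1+t_j)\}/m$ is at least $e_2(t)$. The exponent $(t-t_j)/m+e_3(t_j)$ is affine in $t_j\in[0,t]$, with end values $e_3(0)+t/m\ge e_2(t)$ and $e_3(t)$. Therefore
$$
T_J\lesssim\delta+n^{-\min\{e_2(t),e_3(t)\}+C_0\epsilon}.\tag{C.2}
$$

Let $t$ attain the maximum in (3.1), so that $t<1$, and put $\delta=n^{-\psi_\infty}$. The same argument allows any larger $\delta$, so we enlarge it to $n^{-\psi_\infty+C_0\epsilon}$, which gives $T_J\lesssim\delta$.

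By (C.1), with probability tending to one some $r_J$-cube of $B$ meets both $\mathcal T$ and $\mathcal C_{J+1}$. Choose one at random, and choose in it points $V_B\in\mathcal T$ and $u'\in\mathcal C_{J+1}$ at random. They form an $r_J$-pair independent of $\mathcal C_0,\dots,\mathcal C_J$. Hence
$$
Z_B:=N_{J+1}([V_B])/\delta\le1+N_J([V_B]-[u'])/\delta=O_P(1).
$$
If there is no such cube, draw $V_B$ uniformly and put $Z_B=\infty$.

Proposition 4.1 applies, and $L_J^{m/\kappa}\asymp n^{-e_1(t)+\epsilon/\kappa}$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 3.2

Write $\psi=\psi_\infty$, fix a small $\epsilon>0$, and set
$$
\Delta=n^{-\psi-C_1\epsilon},\qquad C_1=2+2k+3\beta .
$$
Assume first that $\kappa\beta<m$. The other case is treated at the end.

**Part I. Scales and levels.** Put $t_0=m\psi-\beta$ and $t_J=1-\kappa\psi$. Since $\beta/m\le\psi\le\psi_\flat$, we have $0\le t_0\le t_J<1$.

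If $\psi=\psi_\flat$, these two numbers coincide and we take $J=0$. Otherwise choose $t_0<t_1<\dots<t_J$ with gaps at most $\epsilon$. On $(t_0,t_J)$ both $e_1$ and $e_2$ exceed $\psi$. By (3.1) and continuity,
$$
e_3(t_j)\le\psi\qquad(1\le j\le J).\tag{C.3}
$$
Define the powers of two
$$
\ell\asymp n^{-(1+2\epsilon)/m},\quad\Gamma_j\asymp n^{t_j/m},\quad r_j=\ell/\Gamma_j,\quad L_0=\ell,\quad L_j=\ell\,\Gamma_{j-1},\quad b\asymp\Delta^{1/\gamma},
$$
with $\Gamma_0\ge1$. We have $L_J^m\lesssim n^{-\kappa\psi}$ and $b^m\asymp\Delta^{\kappa-2}$. So $L_0\le\dots\le L_J\le b$ when $\epsilon$ is small and $n$ is large.

From now on $Q$ denotes an $\ell$-cube. For a design $S=(z_1,\dots,z_n)$, $z_i=(u_i,D_i)$, with distinct locations, put
$$
\mathrm{cost}(i)=\prod_{i'\ne i}\max\{1,\ell/\rho(u_i,u_{i'})\}.
$$
If $u_i\in Q$, only the points in $3Q$ contribute. The *level* $\mathrm{lev}(i)$ is the least $j$ with $\mathrm{cost}(i)\le\Gamma_j$, or $J+1$ if there is none. A point of level $j\le J$ is at sup-distance at least $r_j/2$ from all other points. Call $Q$ *$j$-active* if $3Q$ contains a point of level at least $j$.

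Let $\mathcal S$ be the set of designs such that

- (a) every $5Q$ contains at most $K$ points;
- (b) for $1\le j\le J$ and every $L_j$-cube $B$, at most $K$ cubes $Q\subset5B$ are $j$-active;
- (c) at most $n^{\kappa\psi+2\epsilon}$ points have level $J+1$.

**Lemma C.2.** *For a sufficiently large constant $K$, $P(S\in\mathcal S)\to1$ uniformly over design densities bounded by $2$.*

**Part II. The manifold and the regression functions.** Put $\eta=\epsilon/(J+1)$ and $G=n^{\eta/(4K)}$. For $1\le j\le J$, let $h_j(u)$ be the vector with entries
$$
\cos(G^{-a}u^{(l)}/r_j),\quad\sin(G^{-a}u^{(l)}/r_j),\qquad1\le l\le m,\quad0\le a\le\lceil12K/\eta\rceil,
$$
where $u^{(l)}$ is the $l$-th coordinate of $u$. This is a multiscale helix in the spirit of Assouad (1983). It satisfies
$$
|h_j(u)-h_j(u')|\gtrsim1/G\quad\text{whenever }r_j/2\le\|u-u'\|_\infty\le1.\tag{C.4}
$$
Indeed, take the coordinate attaining the norm. Its phase difference is at least $1/2$ at $a=0$ and at most $1$ at the last $a$. The first phase difference not exceeding $1$ is then at least $\min(1/2,1/G)$.

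For each cube $B$, let $\chi_B$ be a rescaled translate of one fixed smooth function, equal to $1$ on $B$ and supported inside $3B$. Put $\sigma_j=r_j^k/\log n$. Take $O$ to be the identity, and let $\varphi$ have the coordinates
$$
\varphi_{j,\alpha,\alpha'}(u)=\sigma_j\sum_Q\chi_Q(u)\,h_j(u)^\alpha\,h_j(u_Q)^{\alpha'},\qquad1\le j\le J,\quad|\alpha|,|\alpha'|\le K,
$$
where $\alpha,\alpha'$ are multi-indices. Each has $\|\cdot\|_k$-norm $O(1/\log n)$. Their number does not depend on $n$, and we define $d_0-m$ to be this number. It is zero when $J=0$.

Write ambient points as $(u,y)$. We use basis functions $\phi_\iota$, each with a level $j(\iota)$.

- Level $0$: $\phi_{Q,\alpha}=\chi_Q(u)\{(u-u_Q)/\ell\}^\alpha$, for $|\alpha|\le K$.
- Level $j\in\{1,\dots,J\}$: $\phi_{j,B,\alpha,\alpha'}=\chi_B(u)\,\chi_1(y_{j,\alpha,\alpha'}/L_j)\,y_{j,\alpha,\alpha'}/\sigma_j$, for $L_j$-cubes $B$. Here $\chi_1$ is smooth, compactly supported and equal to $1$ on $[-1,1]$, so its factor equals $1$ on the manifold.
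- Level $J+1$: $\phi_\Omega=D\,\chi_0((u-u_\Omega)/b)$, for $b$-cubes $\Omega$. Here $\chi_0$ is smooth, positive on $(-1/2,1/2)^m$ and zero elsewhere.

On the manifold these are uniformly bounded functions of $z=(u,D)$. Set
$$
A_0=\Gamma_0\Delta n^\epsilon,\qquad A_j=\Delta n^{(J+1-j)\eta}\quad(1\le j\le J+1),\qquad F=\sum_\iota A_{j(\iota)}\theta_\iota\phi_\iota .
$$
The coefficients of level $J+1$ form a sign vector $\varsigma$. The others form a vector $\theta'$ with $\|\theta'\|_\infty\le\log n$. Write $F=\mu+D\tau$, where $\mu$ collects the levels up to $J$, and let $Y\in\{-1,1\}$ have conditional mean $F$.

If $\chi_0$ is scaled by a small constant, then $\tau\in\mathcal H^\gamma$. The supports within each level have bounded overlap. The contributions of level $0$ and of level $j\ge1$ to $\|\mu\|_\beta$ are therefore
$$
\tilde O(A_0\ell^{-\beta})\qquad\text{and}\qquad\tilde O(A_jr_j^{-k}L_j^{1-\beta}).
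$$
By $e_2(t_0)=\psi$, by (C.3) and by the choice of $C_1$, both are $\tilde O(n^{-\epsilon})$. So Assumption 3.1 holds for large $n$, and $\|F\|_\infty=o(1)$.

**Part III. Cancelling the effect on a given design.** Fix $S\in\mathcal S$. For a point $y$ and a finite family $\mathcal Y$ of points different from $y$, consider the polynomial
$$
\mathrm{Lag}(x;y,\mathcal Y)=\prod_{y'\in\mathcal Y}\frac{\langle x-y',y-y'\rangle}{|y-y'|^2}.
$$
It equals $1$ at $y$ and vanishes on $\mathcal Y$.

For $u_i\in Q$ of level $j\le J$, let $h=h_j$ if $j\ge1$, and $h(u)=(u-u_Q)/\ell$ if $j=0$. Define
$$
P_i=\mathrm{Lag}\big(\cdot\,;h(u_i),\{h(u_{i'}):i'\ne i,\ u_{i'}\in3Q\}\big).
$$
For $j\ge1$ and a $j$-active $Q$ inside the $L_j$-cube $B$, define
$$
P_{j,Q}=\mathrm{Lag}\big(\cdot\,;h_j(u_Q),\{h_j(u_{Q'}):Q'\ne Q,\ Q'\subset5B\text{ is }j\text{-active}\}\big).
$$
These are well defined by (C.4), and they have degree at most $K$. Write $P[\alpha]$ for the coefficient of $x^\alpha$ in $P$. Let $F_{>j}$ be the part of $F$ from the levels above $j$, and let $Q(i)$ be the cube of $u_i$. For the indices $\iota$ of level at most $J$, define $v_\iota$ by
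$$
v_{Q,\alpha}=-\frac1{A_0}\sum_{u_i\in Q,\ \mathrm{lev}(i)=0}F_{>0}(z_i)\,P_i[\alpha],
$$
$$
v_{j,B,\alpha,\alpha'}=-\frac1{A_j}\sum_{u_i\in B,\ \mathrm{lev}(i)=j}F_{>j}(z_i)\,P_i[\alpha]\,P_{j,Q(i)}[\alpha'].
$$
Each $v_\iota$ depends only on $S$ and on coefficients of strictly higher level. Put $\xi_\iota=\theta_\iota-v_\iota$.

**Lemma C.3.** *For every $i$,*
$$
F(z_i)=D_i\tau(X_i)\,\mathbb 1\{\mathrm{lev}(i)=J+1\}+\sum_{j(\iota)\le\min\{\mathrm{lev}(i),J\}}A_{j(\iota)}\xi_\iota\phi_\iota(z_i).
$$

Thus, given $(S,\xi)$, only the points of level $J+1$ carry information about $\varsigma$.

**Part IV. The prior.** The next lemma makes $\xi$ nearly Gaussian given the design.

**Lemma C.4.** *Uniformly over $S\in\mathcal S$ and $\iota$, we have $v_\iota=o(1)$ whenever the coefficients of higher level are bounded by $\log n$. Moreover, there are finite positive measures $\pi_\theta$ on functions $g:\mathcal Z\to\mathbb R$ with $\|g\|_\infty=o(1)$, and a positive function $W$ not depending on $\theta=(\varsigma,\theta')$, such that*
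$$
\int e^{\sum_ig(z_i)}\,\pi_\theta(dg)=\{1+o(1)\}\,W(S)\exp\sum_{j(\iota)\le J}\big(\theta_\iota v_\iota-v_\iota^2/2\big)
$$
*uniformly over $S\in\mathcal S$, $\varsigma$ and $\|\theta'\|_\infty\le\log n$.*

Given $\varsigma$, draw $(\theta',g)$ from the probability measure proportional to
$$
\mathbb 1\{\|\theta'\|_\infty\le\log n\}\,e^{-|\theta'|^2/2}\,d\theta'\,\Big(\int e^gd\nu\Big)^n\pi_\theta(dg),
$$
and use the design density $e^g/\int e^gd\nu$. This density is uniformly $1+o(1)$, so the prior is carried by $\mathcal P_{d_0}$. By Lemma C.2, $S\in\mathcal S$ with probability $1-o(1)$.

The factor $(\int e^gd\nu)^n$ cancels the normalization in the likelihood. On $\mathcal S$, the joint density of $(S,\theta')$ with respect to $\nu^n(dS)\,d\theta'$ is therefore proportional to
$$
\{1+o(1)\}\,W(S)\,e^{-|\xi|^2/2}\,\mathbb 1\{\|\theta'\|_\infty\le\log n\}.
$$
The map $\theta'\mapsto\xi$ is triangular with unit Jacobian. If $\|\xi\|_\infty\le\frac12\log n$, downward induction on the level and Lemma C.4 give $\|\theta'\|_\infty\le\log n$. There are $O(n^2)$ coefficients, so this set of $\xi$ has standard Gaussian probability $1-o(1)$.

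It follows that the law of $(S,\xi)$ is within $o(1)$ in total variation, uniformly in $\varsigma$, of one fixed law. Under that law, $S$ has density proportional to $W\mathbb 1_{\mathcal S}$, and $\xi$ is an independent standard Gaussian vector conditioned on $\|\xi\|_\infty\le\frac12\log n$. At a further cost of $o(1)$, we may take $U_0$ to be uniform and independent of everything else. The outcomes depend on $(S,\xi,\varsigma)$ as in Lemma C.3, and not on $g$.

**Part V. Testing.** Let $\varsigma$ be uniform. Reveal $S$, $\xi$, $U_0$ and all signs except that of the $b$-cube $\Omega$ containing $U_0$. By Lemma C.3, the two possible laws of the outcomes are at squared Hellinger distance $O(\Delta^2M_\Omega)$, where $M_\Omega$ counts the points of level $J+1$ in $\Omega$. By (c),
$$
\Delta^2\,\mathrm EM_\Omega\le\Delta^2b^mn^{\kappa\psi+2\epsilon}\asymp\Delta^\kappa n^{\kappa\psi+2\epsilon}\to0 .
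$$
So every estimator fails to have the sign of $\tau(X_0)$ with probability at least $1/2-o(1)$. Also $|\tau(X_0)|>\Delta n^{-\epsilon}$ with probability tending to one. Rescaling $\epsilon$ gives the theorem when $\kappa\beta<m$.

If $\kappa\beta\ge m$, then $\psi=\psi_\flat=1/\kappa$. Take $d_0=m$, the uniform design, $\mu=0$ and the same family of effects $\tau$. Part V applies with $M_\Omega$ counting all points in $\Omega$, because $n=n^{\kappa\psi}$. ∎

### C.3 Proof of Corollary 3.1

Theorems 3.1 and 3.2 give $\psi_d\ge\psi_\infty$ and $\psi_d\to\psi_\infty$. The function $\min(e_1,e_2)$ has its unique maximum $\psi_\flat$ at $t_\flat$, and
$$
m\{e_3(t)-e_2(t)\}=k-1-(\beta-k)t .
$$
If $k\ge k^*$, then $e_3(t_\flat)\ge e_2(t_\flat)$, so $\psi_\infty=\psi_\flat$. The two theorems then give $\psi_d=\psi_\flat$ for every $d$. The class $\mathcal P_m$ does not depend on $k$, so $\psi_m=\psi_\flat$ in all cases.

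If $k<k^*$, then $t_\flat>0$ and $e_3(t_\flat)<e_2(t_\flat)=\psi_\flat$, so $\psi_\infty<\psi_\flat$. The lines $e_2$ and $e_3$ cross at $t^*=(k-1)/(\beta-k)<t_\flat$, and $e_3$ has slope $(k+1-\beta)/m$. The maximum in (3.1) is thus attained at $t^*$ if $\beta\ge k+1$, and at the crossing of $e_1$ and $e_3$ otherwise. This gives the two formulas. ∎

### C.4 Proof of Theorem 3.3

Use the construction of Section C.1 with $t=t^*+\epsilon$ and $\delta=n^{-e_2(t)}=n^{-\psi_\infty-\epsilon/m}$. Then $r_J^\beta\lesssim\delta$. By (C.2), $T_J=o(\delta n^{C_2\epsilon})$ for some $C_2>0$ depending only on $m,k,\beta$.

Let $q$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\beta$. By Taylor expansion, as $u$ ranges over one $r_J$-cube, $[u]$ stays within $O(\delta)$ in norm of a fixed $q$-dimensional space of functionals. Hence, for any $u'$ in that cube, the set
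$$
\{u:N_J([u]-[u'])\le\delta n^{C_2\epsilon}\}
$$
splits into $O(n^{C_2q\epsilon})$ classes of $N_J$-diameter at most $C\delta$. Put $\varrho=n^{-2C_2q\epsilon}$. The classes of relative volume below $\varrho$ have total relative volume $o(1)$.

Call $u$ *favourable* if the set $\mathcal N(u)$ of points $u''$ in its $r_J$-cube with $N_J([u]-[u''])\le C\delta$ has relative volume at least $\varrho$. By Lemma C.1 and the preceding paragraph, an independent uniform point is favourable with probability tending to one.

Pick one point of $\mathcal T$ at random in each $r_J$-cube that has one. If the picked point $u$ is favourable, then $\mathcal C_{J+1}$ meets $\mathcal N(u)$ with conditional probability at least $p=c\,nr_J^m\varrho$. Using extra coins, accept each picked point with conditional probability exactly $p$, independently across cubes. Do this so that a favourable point is accepted only when $\mathcal C_{J+1}$ meets $\mathcal N(u)$.

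Let $L\asymp L_J\varrho^{-1/m}$. By (C.1), the number of accepted points in an $L$-cube is binomial with mean of order $n^\epsilon$. A randomly chosen accepted point $V$ is uniform on that cube and independent of $\mathcal C_0,\dots,\mathcal C_J$. With probability tending to one it is favourable, and then $N_{J+1}([V])\le(C+1)\delta$.

Proposition 4.1 now gives
$$
\psi_d\ge\min\Big\{\psi_\infty+\frac\epsilon m,\ e_1(t^*)-\frac{(2+2C_2q)\epsilon}\kappa\Big\}.
$$
Since $e_1(t^*)>e_1(t_\flat)=\psi_\flat>\psi_\infty$, the right side exceeds $\psi_\infty$ for small $\epsilon$. The last assertion follows because $\psi_d$ decreases to $\psi_\infty$. ∎

## Appendix D. Proofs of lemmas in Appendix A

**Proof of Lemma A.1.** Among the subfamilies forming a basis of the span, choose one of maximal volume, breaking ties uniformly. By Cramér's rule, every vector of the family has coordinates in $[-1,1]$ in this basis. By exchangeability, the basis contains index $0$ with probability at most $q/(M+1)$. ∎

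**Proof of Lemma A.2.** For (a), mix two representations to represent a sum, and multiply independent representations to represent a product.

For (b), let $\zeta$ be a field of independent signs on $\mathbb Z^m$. The indicator equals
$$
\sum_{v\in\{-1,0,1\}^m}\mathrm E\,\zeta(\lfloor u/r\rfloor)\,\zeta(\lfloor u'/r\rfloor+v).
$$

For (c), a smooth dyadic partition of unity gives $y_l/|y|^2=\sum_{a\in\mathbb Z}2^a\Psi(2^ay)$, with $\Psi$ smooth and supported on an annulus. Only terms with $2^a\lesssim1/r$ contribute on $\{|y|\ge r\}$. By Fourier inversion and the addition formula for the cosine, each $\Psi(2^a\{h(x)-h(x')\})$ has norm $O(\|\hat\Psi\|_{L^1})$. Summing the geometric series proves the claim. ∎

**Proof of Lemma A.3.** We have
$$
V=\sum_p\frac{\mathbb 1\{M=p\}}{(p-1)!}\sum_{i_1,\dots,i_p\text{ distinct}}w_{i_1}F_p(x_{i_1},\dots,x_{i_p}).
$$
As $M$ is bounded, $\mathbb 1\{M=p\}$ is a fixed polynomial in $M=\sum_i1$. Suppose that $F_p=g_1\otimes\dots\otimes g_p$. Inclusion–exclusion over coinciding indices turns the inner sum into a fixed polynomial in sums $\sum_ig(x_i)$ and $\sum_iw_ig(x_i)$, where each $g$ is a product of some of the $g_a$. Averaging over a representation of $F_p$ gives the general case. ∎

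## Appendix E. Proofs of lemmas in Appendix C

### E.1 Proof of Lemma C.1

Let $q$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\beta$. At each step we use Lemma A.1 with a fixed $M$. Its failure probability can be made arbitrarily small, which suffices for an $O_P$ bound.

*The case $j=0$.* By (C.1), with probability tending to one the $r_0$-cube of $u$ contains at least $M$ points of $\mathcal C_0$. Choose $u_1,\dots,u_M$ among them at random. Together with $u$ they are exchangeable. Lemma A.1 gives bounded $a_i$ such that $[u]-\sum_ia_i[u_i]$ annihilates the ambient polynomials of degree less than $\beta$. This functional has norm $O(r_0^\beta)$ by Taylor expansion. So $N_0([u])=O_P(T_0)$, and the same holds for $u'$.

*Removing the coarse part.* Let $j\ge1$ and write $r=r_{j-1}$. Given an $r_j$-pair $(u,u')$, draw auxiliary independent uniform points $\zeta_a$ in its $r$-cube. Take as many as the dimension of the space of polynomials on $\mathbb R^m$ of degree less than $\beta$. Almost surely they admit a Lagrange basis $(l_a)$. Put $c_a=l_a(u)-l_a(u')$ and
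$$
A=\sum_ac_a[\zeta_a],\qquad E=[u]-[u']-A .
$$
Then $\sum_ac_a=0$, and scaling gives $\sum_a|c_a|=O_P(r_j/r)$. Each $(\zeta_a,\zeta_1)$ with $a\ne1$ is an $r$-pair. The induction hypothesis yields
$$
N_{j-1}(A)\le\sum_a|c_a|\,N_{j-1}([\zeta_a]-[\zeta_1])=O_P\big((r_j/r)T_{j-1}\big).\tag{E.1}
$$

*Bounding the remainder.* Let $B'$ be the $L_j$-cube containing the pair. For $\mu\in\mathcal H^\beta$, let $\bar\mu$ be $\mu$ minus its Taylor polynomial of degree less than $\beta$ at $\Phi(u_{B'})$. Then $\bar\mu$ is $O(L_j^{\beta-1})$-Lipschitz within distance $O(L_j)$ of that point.

On the $r$-cube of the pair, $\Phi=\Phi_r+O(r^k)$, where $\Phi_r$ is a Taylor polynomial with bounded coefficients. Thus
$$
\bar\mu\circ\Phi=\bar\mu\circ\Phi_r+O(r^kL_j^{\beta-1}).
$$
The function $\bar\mu\circ\Phi_r$ has bounded $\|\cdot\|_\beta$-norm on that cube. It is therefore within $O(r^\beta)$ of a polynomial in $u$ of degree less than $\beta$. The combination defining $E$ annihilates such polynomials, so
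$$
\sup_{\mu\in\mathcal H^\beta}|E\bar\mu|=O_P(r^\beta+r^kL_j^{\beta-1}).\tag{E.2}
$$

*Using other pairs.* By (C.1), with probability tending to one, $B'$ contains at least $M$ other $r_j$-cubes with two or more points of $\mathcal C_j$. Choose $M$ of them at random, and two points at random in each. Conditionally on this event, these $M$ pairs and the original pair are exchangeable. Each of them is an $r_j$-pair independent of $\mathcal C_0,\dots,\mathcal C_{j-1}$.

Give each pair its own auxiliary points. This produces functionals $A_i,E_i$, $0\le i\le M$, satisfying (E.1) and (E.2) with the same $B'$. Index $0$ is the original pair. For $i\ge1$ both members of the pair are controls, so $N_j(E_i)\le2\delta+N_{j-1}(A_i)$.

Apply Lemma A.1 to the restrictions of the $E_i$ to ambient polynomials of degree less than $\beta$. It gives bounded $a_i$ such that $E_0-\sum_{i\ge1}a_iE_i$ annihilates these polynomials. This functional takes the same value at $\mu$ and at $\bar\mu$, so (E.2) bounds its norm. Finally,
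$$
N_j([u]-[u'])\le N_{j-1}(A_0)+\sum_{i\ge1}|a_i|N_j(E_i)+\Big\|E_0-\sum_{i\ge1}a_iE_i\Big\|=O_P(T_j).\qquad∎
$$

### E.2 Proof of Lemma C.2

There are $O(n^2)$ cubes in all. For a given $Q$, condition (a) fails with probability $O((n\ell^m)^K)=O(n^{-2\epsilon K})$.

Put $s=m(1-\epsilon)$. Since $s<m$, the integral of $\{\ell/\rho(u,\cdot)\}^s$ over $3Q$ is $O(\ell^m)$ for $u\in Q$. Condition on the locations of a fixed number $K'$ of points whose cubes $3Q(i)$ are disjoint. Every other point affects at most one of their costs. Hence, for large $n$,
$$
\mathrm E\prod_i\mathrm{cost}(i)^s\le\{1+O(\ell^m)\}^n\le2,\tag{E.3}
$$
where the product is over these $K'$ points.

With $K'=1$, the expected number of points of level $J+1$ is at most $2n\Gamma_J^{-s}\lesssim n^{\kappa\psi+\epsilon}$. Markov's inequality gives (c).

Suppose that (b) fails for $B$. Then points of level at least $j$ occupy more than $3^{-m}K$ of the $\ell$-cubes in $7B$. Sorting these cubes by their indices modulo $3$ gives $K'=\lfloor9^{-m}K\rfloor$ such points with disjoint cubes $3Q(i)$. By (E.3) and a union bound, this has probability
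$$
O\big((nL_j^m\Gamma_{j-1}^{-s})^{K'}\big)=O\big((n^{-2\epsilon}\Gamma_{j-1}^{m\epsilon})^{K'}\big)=O(n^{-\epsilon K'}).
$$
Taking $K$ large completes the proof. ∎

### E.3 Proof of Lemma C.3

It suffices to show that, for $j\le J$ and $\mathrm{lev}(i)\ge j$,
$$
A_j\sum_{j(\iota)=j}v_\iota\phi_\iota(z_i)=-F_{>j}(z_i)\,\mathbb 1\{\mathrm{lev}(i)=j\}.\tag{E.4}
$$
Indeed, the lemma follows on substituting $\theta_\iota=v_\iota+\xi_\iota$ at all levels up to $\min\{\mathrm{lev}(i),J\}$.

Let $j\ge1$, and let $B(i')$ be the $L_j$-cube of $u_{i'}$. The left side of (E.4) equals
$$
-\sum_{\mathrm{lev}(i')=j}F_{>j}(z_{i'})\,\chi_{B(i')}(u_i)\,P_{i'}(h_j(u_i))\sum_{Q'}\chi_{Q'}(u_i)\,P_{j,Q(i')}(h_j(u_{Q'})).
$$
Suppose that $\chi_{B(i')}(u_i)\ne0$. Every $Q'$ with $\chi_{Q'}(u_i)\ne0$ lies in $5B(i')$, and it is $j$-active because $\mathrm{lev}(i)\ge j$. The inner sum therefore reduces to $\chi_{Q(i')}(u_i)$. By the definition of $P_{i'}$,
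$$
\chi_{Q(i')}(u_i)\,P_{i'}(h_j(u_i))=\mathbb 1\{i=i'\}.
$$
This proves (E.4). For $j=0$ only the last identity is needed, with the affine map $h$ in place of $h_j$. ∎

### E.4 Proof of Lemma C.4

**Part I. Statistics of one small cube.** Let $\lambda^Q_S$ be the counting measure of the sample points located in $5Q$. For a level $j\le J$, a multi-index $\alpha$ and an index $\iota'$ of higher level, put
$$
w_Q=\sum_{u_i\in Q,\ \mathrm{lev}(i)=j}\phi_{\iota'}(z_i)\,P_i[\alpha].
$$
We claim that $w_Q$ has size $\tilde O(\Gamma_0)$ over $\lambda^Q$ if $j=0$, and size $\tilde O(G^K)$ if $j\ge1$.

Split the $i$-th summand according to the values of $\min\{\rho(u_i,u_{i'}),2\ell\}$ for the other points in $5Q$. These values determine $\mathrm{lev}(i)$ and which points lie in $3Q$. Only $\tilde O(1)$ patterns give level $j$. By Lemma A.2(a) and (b), the indicator of each pattern has norm $O(1)$.

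On a given pattern, $P_i[\alpha]$ is a sum of boundedly many products. Each product consists of bounded functions of one variable and, for every other point in $3Q$, one coordinate of $y/|y|^2$ with $y=h(u_i)-h(u_{i'})$.

For $j=0$, Lemma A.2(c) bounds the norm of this last factor by $O(\ell/\rho(u_i,u_{i'}))$, and these bounds multiply to $O(\Gamma_0)$. For $j\ge1$, the norm is $O(G)$ by (C.4). Lemma A.3 now proves the claim. For $j\ge1$, (C.4) also gives $|w_Q|=O(G^K)$.

For $j\ge1$, let $a_Q$ indicate that $Q$ is $j$-active. Then
$$
a_Q=1-\prod_{u_i\in5Q}\big(1-\mathbb 1\{u_i\in3Q\}\,\mathbb 1\{\mathrm{cost}(i)>\Gamma_{j-1}\}\big).
$$
This depends only on the points in $5Q$. Splitting each $\mathbb 1\{\mathrm{cost}(i)\le\Gamma_{j-1}\}$ into patterns as above shows that $a_Q$ has size $\tilde O(1)$ over $\lambda^Q$.

**Part II. Statistics of one large cube.** Higher levels use cubes that are at least as large. Hence
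$$
v_\iota=\sum_{\iota'}\theta_{\iota'}V_{\iota,\iota'}(S)
$$
with boundedly many terms. If $\iota=(Q,\alpha)$ has level $0$, then $V_{\iota,\iota'}=-(A_{j(\iota')}/A_0)w_Q$, which has size $\tilde O(n^{-\eta})$ over $\lambda^Q$.

If $\iota=(j,B,\alpha,\alpha')$, then
$$
V_{\iota,\iota'}=-\frac{A_{j(\iota')}}{A_j}\sum_{Q\subset B,\ j\text{-active}}w_Q\,P_{j,Q}[\alpha'].
$$
Regard the $j$-active cubes in $5B$ as sites, with marks $G^{-K}w_Q\mathbb 1\{Q\subset B\}$. Let $\lambda^\iota$ consist of their counting measure and, for each $\iota'$, their marked measure, placed on disjoint copies of the set of cubes in $5B$. By (b), $\lambda^\iota$ has bounded total variation.

By (C.4) and Lemma A.2, $P_{j,Q}[\alpha']$ has norm $O(G^K)$ as a function of the sites. Lemma A.3 shows that $V_{\iota,\iota'}$ has size $O(n^{-\eta}G^{2K})=O(n^{-\eta/2})$ over $\lambda^\iota$. Since size bounds absolute value, this proves the first assertion of the lemma.

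**Part III. Two applications of Proposition 4.2.** Each $\theta_\iota v_\iota-v_\iota^2/2$ is a sum of boundedly many terms $cV(S)$. Here $c\in[-1,1]$ depends only on $\theta$, and $V$ is one of
$$
(\log n)^2V_{\iota,\iota'},\qquad(\log n)^2V_{\iota,\iota'}V_{\iota,\iota''}.
$$
These statistics do not depend on $\theta$, and they have size $O(n^{-\eta/3})$.

At level $0$, Proposition 4.2 represents $e^{cV}$ as a positive mixture of functions $e^{\sum_ig(z_i)}$, with $g$ supported over $5Q$. The representation holds up to a factor free of $c$ and a relative error $O(n^{-3})$.

At a level $j\ge1$, Proposition 4.2 over $\lambda^\iota$ represents $e^{cV}$, in the same sense, as a positive mixture of functions $e^{\lambda_S^\iota(g)}$ with $\|g\|_\infty\le n^{-\eta'}$. Each such function is a product, over all $Q\subset5B$, of boundedly many factors
$$
\exp(c'n^{-\eta'}a_Q)\qquad\text{or}\qquad\exp(c'n^{-\eta'}G^{-K}w_Q),\qquad|c'|\le1 .
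$$
Only the numbers $c'$ depend on $g$. By Part I, the statistics multiplying $c'$ have size $\tilde O(n^{-\eta'})$ over $\lambda^Q$. Apply Proposition 4.2 to each of them. The resulting factors $W$ do not depend on $c'$, so they can be taken outside the mixture over $g$.

Let $\pi_\theta$ be obtained by carrying out these mixtures and convolving over all factors and all $\iota$. Convolution adds the functions $g$ and multiplies the integrals. Proposition 4.2 is used $O(n^2)$ times, so the total relative error is $O(n^{-1})$. Each location lies in the support of boundedly many of the added functions, and each of these is bounded by a fixed negative power of $n$. Hence $\|g\|_\infty=o(1)$. The product of all the factors $W$ does not depend on $\theta$, as required. ∎
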